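\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{setspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}

\title{Partially Identified Ambiguity\\ through Least Favorable Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\onehalfspacing

\begin{abstract}
\noindent This paper gives a short proof of the theorem of \citet{Lim} that a set of priors is the Aumann expectation of its posterior sets exactly when it is partially identified. We show that each property is equivalent to a third: a prior that maximizes an expected loss also maximizes it on every event determined by the reduced-form parameter. The main step repeats the experiment and applies the strong law of large numbers to one signed measure. The random set of conditional priors is then given by a formula. The proof needs no polynomial approximation, no representation of decomposable sets, and no measurable selection theorem.
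\end{abstract}

\section{Introduction}

A Bayesian's posterior beliefs average to her prior. A decision maker who holds a set of priors has no such guarantee. If she updates one prior after some data realizations and another prior after the rest, the average of her posteriors may be a belief that she had ruled out. \citet{Lim} calls the absence of this phenomenon \emph{Aumann plausibility} and proves that it is equivalent to \emph{partially identified ambiguity}: the priors agree about the sampling distribution, and their conditional distributions on different identified sets can be combined freely. The result determines when conditional $\Gamma$-minimax respects the prior set from which it starts.

The hard direction begins with one noisy observation and must reach a conclusion about the sampling distribution itself. Lim's proof approximates indicator functions by polynomials in the likelihood, deduces that the conditional priors form a closed decomposable family of kernels, and then represents that family as the selections of a random set.\footnote{References to Lim's proofs, lemma numbers, and example are to the version of November 19, 2026. The revision of December 28, 2026 retains the characterization. Our comparison does not cover the appendix of that revision.}

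We replace this construction by a question about a sign. Fix a loss $f$, a prior $\pi^f$ that maximizes its expectation, and any other prior $\pi$. The excess loss of $\pi^f$ over $\pi$, recorded event by event, is a signed measure $\nu$ on the space of sampling distributions. Applying Aumann plausibility $n$ times shows that the probability of any rectangle under $n$ independent observations has a nonnegative $\nu$-integral. An infinite sample reveals the sampling distribution, so $\nu\geq0$. Hence $\pi^f$ is least favorable on almost every identified set, and the inequalities expressing this fact define the required random set. The same inequalities also give the converse direction.

\subsection{Related Literature}

The characterization is Theorem~1 of \citet{Lim}, whose partially identified prior sets generalize those of \citet{GK}. We keep the opening move of Lim's proof, which pastes two posteriors along a data event, and the observation that repeated pasting multiplies the likelihood weights (Lemmas~A.1 and~A.2(2) there). Both are rederived below. Section~\ref{sec:comparison} compares the remaining steps.

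Two other ideas are borrowed. The first is that stability under pasting makes a worst-case prior conditionally worst-case. This is familiar from work on rectangular and m-stable sets of priors \citep{ES,Delbaen}. \citet{LP} also update least favorable priors, in order to study the interim behavior of minimax rules. The second is the recovery of a parameter from an infinite sample, as in \citet{Doob}. Our Lemma~\ref{lem:sign} is a signed form of the uniqueness of the mixing measure in de Finetti's theorem \citep{HS}. For binary data it goes back to Hausdorff's solution of the moment problem \citep[see][]{DF}. We claim no novelty for the lemma, and we prove it in full. What is new is the reduction of Lim's theorem to it.

Section~\ref{sec:example} carries out the main step in an example. Section~\ref{sec:model} fixes the setting, Section~\ref{sec:results} states the results, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} comment on them. The complete proof is in Appendix~\ref{app:proofs}.

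\section{Motivating Example}\label{sec:example}

Take the binary experiment from Section~2 of \citet{Lim}. The parameter space is the union of the identified sets $\Theta_-=[-3,-1]$ and $\Theta_+=[1,3]$. The outcome $y_1$ has probability $p>1/2$ on $\Theta_-$ and $1-p$ on $\Theta_+$, and the other outcome is $y_2$. Suppose that the prior set $\Pi_0$ is Aumann plausible. Let $\pi^f$ maximize the expectation of a continuous loss $f$ over $\Pi_0$, take $\pi\in\Pi_0$, and put
\[
\nu_\pm=\int_{\Theta_\pm}f\,d(\pi^f-\pi).
\]
Updating $\pi$ after $y_1$ and $\pi^f$ after $y_2$ gives the average belief $\pi^f+\ell(y_1\mid\cdot)(\pi-\pi^f)$, where $\ell$ is the likelihood. This belief lies in $\Pi_0$, so it can take the place of $\pi$. After $n$ rounds we reach $\pi^f+\ell(y_1\mid\cdot)^n(\pi-\pi^f)$, whose expected loss cannot exceed that of $\pi^f$. That is,
\[
p^n\nu_-+(1-p)^n\nu_+\geq0 .
\]
Dividing by $p^n$ and letting $n\to\infty$ gives $\nu_-\geq0$. The same argument with $y_2$ gives $\nu_+\geq0$. Thus $\pi^f$ is least favorable on each identified set separately. In general a run of identical outcomes does not single out an identified set, and we use empirical frequencies instead.

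\section{Model}\label{sec:model}

\subsection{Preliminaries}

The setting is that of Lim's theorem. The parameter space $\Theta\subseteq\R^d$ is compact and the data space $Y\subseteq\R^m$ is Borel. Spaces $\Delta(\cdot)$ of Borel probability measures carry the weak topology, so $\Delta(\Theta)$ is compact and metrizable. We write $\pi(f)=\int f\,d\pi$, and $w\pi$ for the measure with density $w$ with respect to $\pi$.

The likelihood defines a continuous map $\varphi:\Theta\to\Delta(Y)$ by $\varphi(\theta)=\ell(\cdot\mid\theta)$. Its image $\Phi$ is the canonical reduced-form space, written $\Phi_\ell$ by Lim. Each $\phi\in\Phi$ is thus a probability measure on $Y$. The beliefs concentrated on its identified set $\varphi^{-1}(\phi)$ form the set
\[
\Delta(\phi)=\{q\in\Delta(\Theta):q\circ\varphi^{-1}=\delta_\phi\}.
\]
As in \citet{Lim}, updating uses measurable densities $\ell(y\mid\theta)=\ell(y\mid\varphi(\theta))$ with respect to a $\sigma$-finite measure on $Y$. A prior $\pi$ has predictive density $m_\pi(y)=\int\ell(y\mid\theta)\,\pi(d\theta)$ and, when $0<m_\pi(y)<\infty$, posterior $\pi_y=\ell(y\mid\cdot)\pi/m_\pi(y)$.

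The prior set $\Pi_0\subseteq\Delta(\Theta)$ is nonempty, closed, and convex. It is \emph{consistent} with $\ell$ if its members have a common predictive distribution $\mu\in\Delta(Y)$. In that case Fubini's theorem gives
\begin{equation}\label{eq:bayes}
\int_A\pi_y\,\mu(dy)=\ell(A\mid\cdot)\,\pi\qquad\text{for all $\pi\in\Pi_0$ and Borel $A\subseteq Y$}.
\end{equation}
The posterior set $\bP_Y(y)$ consists of the posteriors $\pi_y$ of the priors $\pi\in\Pi_0$.

\subsection{Partial Identification and Aumann Plausibility}

Let $\bP$ be a correspondence from a probability space $(Z,\tau)$ to $\Delta(\Theta)$. It is \emph{measurable} if $\{z:\bP(z)\cap K\neq\emptyset\}$ is measurable for every closed $K$. A \emph{selection} is a measurable map $z\mapsto q_z$ with $q_z\in\bP(z)$ almost surely. The \emph{Aumann expectation} $\E_\tau[\bP]$ is the set of averages $\int q_z\,\tau(dz)$ of selections.\footnote{Some authors take a closure here, or in the definition of the posterior set. Section~\ref{sec:closure} shows that the theorem holds under those conventions too.}

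\begin{definition}[\citealp{Lim}]
The set $\Pi_0$ is \emph{partially identified} by $(\rho_0,\Phi)$, where $\rho_0\in\Delta(\Phi)$, if $\Pi_0=\E_{\rho_0}[\bP_\Phi]$ for a measurable correspondence $\bP_\Phi$ whose value at $\rho_0$-almost every $\phi$ is a closed convex subset of $\Delta(\phi)$. A consistent pair $(\Pi_0,\ell)$ is \emph{Aumann plausible} if $\Pi_0=\E_\mu[\bP_Y]$.
\end{definition}

\subsection{Standard Tools}

Beyond elementary measure theory, we use three textbook facts \citep[see, e.g.,][]{Dudley}.
\begin{description}
\item[Separation.] Let $D$ be dense in $C(\Theta)$ for the supremum norm. If $\eta\in\Delta(\Theta)$ satisfies $\eta(f)\leq\max_{\pi\in\Pi_0}\pi(f)$ for all $f\in D$, then $\eta\in\Pi_0$. This is the Hahn--Banach theorem.
\item[Conditional distributions.] If $\pi\in\Delta(\Theta)$ and $\rho=\pi\circ\varphi^{-1}$, there is a Borel map $\phi\mapsto\pi_\phi\in\Delta(\Theta)$ such that $\pi=\int\pi_\phi\,\rho(d\phi)$ and $\pi_\phi\in\Delta(\phi)$ for $\rho$-almost every $\phi$.
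\item[Strong law.] The empirical distributions of an i.i.d.\ sequence with law $\phi\in\Delta(Y)$ almost surely converge weakly to $\phi$ \citep[Theorem~11.4.1]{Dudley}.
\end{description}

\section{Theoretical Results}\label{sec:results}

\subsection{Least Favorable Priors}

For each $f\in C(\Theta)$, fix a \emph{least favorable prior} $\pi^f$, meaning a maximizer of $\pi(f)$ over the compact set $\Pi_0$. For $\pi\in\Pi_0$, define a finite signed measure on $\Phi$ by
\[
\nu_{f,\pi}(B)=\int_{\varphi^{-1}(B)}f\,d(\pi^f-\pi).
\]
For every Borel weight $w:\Phi\to[0,1]$,
\begin{equation}\label{eq:optimal}
\pi^f+(w\circ\varphi)(\pi-\pi^f)\in\Pi_0\quad\Longrightarrow\quad\int w\,d\nu_{f,\pi}\geq0,
\end{equation}
because the measure on the left has expected loss $\pi^f(f)-\int w\,d\nu_{f,\pi}$. Partial identification will supply the weights $w=\1_B$, and Aumann plausibility will supply the weights $w(\phi)=\phi(A_1)\cdots\phi(A_n)$. The second family is as good as the first for testing a sign.

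\begin{lemma}\label{lem:sign}
Let $\nu$ be a finite signed Borel measure on $\Phi$. If
\[
\int_\Phi\phi(A_1)\cdots\phi(A_n)\,\nu(d\phi)\geq0
\]
for all $n\geq1$ and all Borel $A_1,\dots,A_n\subseteq Y$, then $\nu\geq0$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{pf:sign}.
\end{proof}

\subsection{Main Equivalence}

The equivalence of the first two statements below is Lim's theorem, with its hypotheses unchanged. We prove it by linking each of them to the third.

\begin{theorem}\label{thm:main}
Let $\Theta$ be compact, and let $\Pi_0\subseteq\Delta(\Theta)$ be nonempty, closed, convex, and consistent with $\ell$. Then these statements are equivalent:
\begin{enumerate}
\item $\Pi_0$ is partially identified by $(\rho_0,\Phi)$ for some $\rho_0\in\Delta(\Phi)$.
\item $(\Pi_0,\ell)$ is Aumann plausible.
\item $\nu_{f,\pi}\geq0$ for every $f\in C(\Theta)$ and every $\pi\in\Pi_0$.
\end{enumerate}
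When they hold, for any countable dense $D\subseteq C(\Theta)$ the random set in statement~1 can be taken to be
\begin{equation}\label{eq:formula}
\bP_\Phi(\phi)=\big\{q\in\Delta(\phi):q(f)\leq\pi^f_\phi(f)\text{ for all }f\in D\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the Original Proof}\label{sec:comparison}

To pass from statement~2 to statement~1, \citet{Lim} studies the class of all weights $w$ under which mixtures of two priors stay in $\Pi_0$. He establishes five closure properties of this class (Lemma~A.2), and reaches the indicator functions by iterating $x\mapsto3x^2-2x^3$ and generating a $\sigma$-algebra (Lemma~A.3). We track only the inequality $\int w\,d\nu_{f,\pi}\geq0$. It is linear in $w$, so it passes to sums and bounded limits with no further information about $\Pi_0$. Membership in $\Pi_0$ has to be checked only for products of likelihoods.

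Lim next proves that the conditional kernels of the priors form a decomposable family (Lemma~A.4) that is closed under convergence in probability. He builds a random set from a countable dense subfamily and identifies its selections by a two-stage approximation (Lemma~A.5). This is an argument of the type introduced by \citet{HU}. Formula~\eqref{eq:formula} makes it unnecessary: the conditional kernel of any prior satisfies the inequalities, and integrating the inequalities leads back to $\Pi_0$.

For the passage from statement~1 to statement~2, the original proof computes the posterior sets (Lemma~2) and invokes the interchange of support functions and Aumann expectations. Here it suffices to integrate a nonnegative likelihood against a nonnegative measure.

\subsection{Closure Conventions}\label{sec:closure}

Replacing $\bP_Y(y)$ by its closed convex hull changes nothing. The proof uses only that this set contains the posteriors and, under statement~3, lies in the closed half-spaces $\{q:q(f)\leq\pi^f_y(f)\}$.

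If the Aumann expectation is defined as the closure of the set of averages, only the implication $1\Rightarrow3$ needs adjusting. Let $S$ be the set of averages of selections of $\bP_\Phi$, so that $\Pi_0=\overline S$, and let $w:\Phi\to[0,1]$ be continuous. The map $(\pi,\pi')\mapsto\pi'+(w\circ\varphi)(\pi-\pi')$ sends $S\times S$ into $S$, since $\bP_\Phi(\phi)$ is almost surely a convex subset of $\Delta(\phi)$. The map is weakly continuous, so it sends $\Pi_0\times\Pi_0$ into $\Pi_0$. By \eqref{eq:optimal}, $\int w\,d\nu_{f,\pi}\geq0$ for every such $w$, and hence $\nu_{f,\pi}\geq0$.

\section{Conclusion}\label{sec:conclusion}

Aumann plausibility and partially identified ambiguity both say that a prior which is least favorable for a given loss stays so after conditioning. The first conditions on one observation, and the second on the sampling distribution. They agree because the first can be applied repeatedly, and repeated observations reveal the sampling distribution.

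\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{pf:sign}

Let $\phi^\infty$ be the law on $Y^\infty$ of an i.i.d.\ sample from $\phi$, and consider the finite signed measure $M(E)=\int\phi^\infty(E)\,\nu(d\phi)$. By hypothesis, $M$ is nonnegative on the rectangles $A_1\times\dots\times A_n\times Y\times\cdots$. It is therefore nonnegative on the algebra of their finite disjoint unions and, by the monotone class theorem, on all measurable sets.

Let $B\subseteq\Phi$ be nonempty and closed, let $d$ metrize $\Delta(Y)$, and define the measurable event
\[
E=\Big\{(y_i)\in Y^\infty:\ d\Big(\frac1n\sum_{i\leq n}\delta_{y_i},\,B\Big)\to0\Big\}.
\]
By the strong law, the distance in this display tends to $d(\phi,B)$ almost surely under $\phi^\infty$. Thus $\phi^\infty(E)=\1_B(\phi)$, and $\nu(B)=M(E)\geq0$. Every Borel set can be approximated in $|\nu|$-measure by closed subsets, so $\nu\geq0$. \hfill$\blacksquare$

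\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

$(1\Rightarrow3)$ Write $\pi$ and $\pi^f$ as averages of selections of $\bP_\Phi$. Given a Borel set $B\subseteq\Phi$, use the first selection on $B$ and the second off $B$. Since $\bP_\Phi(\phi)\subseteq\Delta(\phi)$ almost surely, the new selection has average $\pi^f+(\1_B\circ\varphi)(\pi-\pi^f)$. This lies in $\Pi_0$, so $\nu_{f,\pi}(B)\geq0$ by \eqref{eq:optimal}.

\medskip\noindent
$(2\Rightarrow3)$ Given $\pi\in\Pi_0$ and a Borel set $A\subseteq Y$, use $\pi_y$ on $A$ and $\pi^f_y$ off $A$. By \eqref{eq:bayes}, this selection of $\bP_Y$ has average
\[
T_A\pi:=\pi^f+\ell(A\mid\cdot)(\pi-\pi^f).
\]
So $T_A$ maps $\Pi_0$ into itself, and consequently
\[
T_{A_1}\cdots T_{A_n}\pi=\pi^f+\ell(A_1\mid\cdot)\cdots\ell(A_n\mid\cdot)(\pi-\pi^f)\in\Pi_0 .
\]
Now \eqref{eq:optimal} gives $\int\phi(A_1)\cdots\phi(A_n)\,\nu_{f,\pi}(d\phi)\geq0$, and Lemma~\ref{lem:sign} gives $\nu_{f,\pi}\geq0$.

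\medskip
For the two remaining implications, assume statement~3. When $f\equiv1$, the nonnegative measure $\nu_{f,\pi}=\pi^f\circ\varphi^{-1}-\pi\circ\varphi^{-1}$ has total mass zero, so it vanishes. All $\pi\in\Pi_0$ therefore have the same marginal $\rho_0=\pi\circ\varphi^{-1}$.

\medskip\noindent
$(3\Rightarrow2)$ Each prior is the average of its own posteriors, so $\Pi_0\subseteq\E_\mu[\bP_Y]$. For the reverse inclusion, note that $m_\pi(y)=\int\ell(y\mid\phi)\,\rho_0(d\phi)=:m(y)$ does not depend on $\pi\in\Pi_0$, and that $0<m(y)<\infty$ for $\mu$-almost every $y$. At each such $y$,
\[
\pi^f_y(f)-\pi_y(f)=\frac1{m(y)}\int\ell(y\mid\phi)\,\nu_{f,\pi}(d\phi)\geq0\qquad\text{for all $\pi\in\Pi_0$ and $f\in C(\Theta)$}.
\]
The average $\eta$ of any selection of $\bP_Y$ thus satisfies $\eta(f)\leq\int\pi^f_y(f)\,\mu(dy)=\pi^f(f)$ for all $f$. By separation, $\eta\in\Pi_0$.

\medskip\noindent
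$(3\Rightarrow1)$ Define $\bP_\Phi$ by \eqref{eq:formula}. Its value at $\phi$ is a closed convex subset of $\Delta(\phi)$. For $\pi\in\Pi_0$, $f\in D$, and every Borel $B\subseteq\Phi$,
\[
\int_B\big(\pi^f_\phi(f)-\pi_\phi(f)\big)\,\rho_0(d\phi)=\nu_{f,\pi}(B)\geq0,
\]
so the integrand is almost surely nonnegative. As $D$ is countable, $\phi\mapsto\pi_\phi$ is a selection of $\bP_\Phi$. Hence $\bP_\Phi$ is almost surely nonempty and $\Pi_0\subseteq\E_{\rho_0}[\bP_\Phi]$. Conversely, the average $\eta$ of any selection satisfies $\eta(f)\leq\int\pi^f_\phi(f)\,\rho_0(d\phi)=\pi^f(f)$ for all $f\in D$. By separation, $\eta\in\Pi_0$.

To check that $\bP_\Phi$ is measurable, let $K\subseteq\Delta(\Theta)$ be closed. Since $\varphi$ is continuous, the set
\[
\big\{(\phi,t,q)\in\Phi\times\R^D\times K:\ q\circ\varphi^{-1}=\delta_\phi,\ \ q(f)\leq t_f\text{ for all }f\in D\big\}
\]
is closed. Since $K$ is compact, its projection onto $\Phi\times\R^D$ is closed as well. The set $\{\phi:\bP_\Phi(\phi)\cap K\neq\emptyset\}$ is the preimage of that projection under the Borel map $\phi\mapsto\big(\phi,(\pi^f_\phi(f))_{f\in D}\big)$, so it is Borel. \hfill$\blacksquare$

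\end{document}
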